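# Stochastic Thermodynamic Integration for PARAFAC without Discretization Bias and with Near-Minimax Risk

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stochastic thermodynamic integration (STI) estimates a log-marginal likelihood from $T$ runs of a subsampled Markov chain. Nguyen, Şimşekli, Richard and Cemgil used it to select the rank of a PARAFAC model, and bounded its bias by the bias of the sampler plus $\mathcal O(T^{-2})$. We construct an estimator that removes the second term and has nearly the smallest possible mean squared error (MSE). We assume that the log-likelihood is bounded above and integrable under the prior, with known bounds on two size parameters, and that the runs are independent, with bias at most $b$ and variance at most $\sigma^2$. For any fixed $\gamma>0$ and $T$ above a logarithmic threshold, the MSE is at most $(1+\gamma)(b^2+\sigma^2/T)$ plus a remainder that decays faster than every power of $T$. The noise may be arbitrarily large and unknown. No estimator that sees only the run averages can beat $b^2+\sigma^2/T$ in the worst case. For small target errors, we also determine the optimal number of runs up to a constant factor, provided that the model size and $1/\sigma$ are polynomially bounded. For Poisson PARAFAC with $d$ parameters, fixed exponential priors and bounded average count, $\mathcal O(\sqrt d\log^{3/2}d)$ runs make the remainder polynomially small for every nonzero data tensor.**

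***Index Terms*—PARAFAC, marginal likelihood, thermodynamic integration, stochastic gradient MCMC, minimax risk.**

## I. INTRODUCTION

A PARAFAC model of rank $R$ describes a tensor $\mathbf X\in\mathbb R^{I\times J\times K}$ through three factor matrices:

$$x_{ijk}\approx\hat x_{ijk}=\sum_{r=1}^R a_{ir}b_{jr}c_{kr}.\tag{1}$$

Candidate ranks can be compared by their marginal likelihoods. Nguyen et al. [1] computed these by STI [2], which writes the log-marginal likelihood as an integral over a temperature and estimates the integrand by stochastic gradient MCMC. Their main theorem bounds the bias when the sampler is preconditioned stochastic gradient Langevin dynamics (PSGLD) [3]. The bound contains a quadrature term $T^{-2}$ with a model-dependent constant, and it does not cover the variance.

Several ways of treating the temperature integral are known. Friel et al. [4] raise the order of the trapezoidal rule using posterior variances, and place the temperatures adaptively. Tolbert [5] gives non-asymptotic bounds for the trapezoidal rule along a strongly log-concave path. Random temperatures remove the discretization bias [6], [7], but add a variance of order $1/T$ even when the runs are exact. For exact values of a monotone integrand, adaptive randomized rules have root mean squared error of order $T^{-3/2}$ [8]. All of these guarantees are polynomial in $T$.

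Two other lines of work are related. The theory of cooling schedules [9], [10] has recently reached optimal sample complexity [11]. It uses exact energies of individual Gibbs samples, which a subsampled run does not report. Sharper bias bounds are also available for stochastic gradient samplers at a single temperature [12], [13]. Such bounds are inputs to our analysis.

In this study, we ask how accurately the log-marginal likelihood can be recovered from $T$ noisy and biased runs. Under assumptions H1 and H2 below, we obtain three results.

1. We give an estimator with no discretization bias whose MSE is within a factor $1+\gamma$ of the minimax value, up to a superpolynomially small remainder.
2. We show that the number of runs it needs is optimal in order among adaptive and randomized estimators. This holds for small target errors, under the polynomial restrictions of Theorem 2(ii).
3. We compute the size parameters for the Poisson PARAFAC model of [1].

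The main tool is a reconstruction of the whole integrand that is exponentially accurate and also stable under noise with only two moments. It needs neither log-concavity nor bounds on derivatives of the integrand.

## II. PRELIMINARIES

### A. Probabilistic setting

Let $\ell(\theta)=\log p(x|\theta)$, let $p(\theta|t)\propto p(\theta)e^{t\ell(\theta)}$, and write $\langle\cdot\rangle$ for expectation. Define

$$Z(t)=\langle e^{t\ell}\rangle_{p(\theta)},\qquad f(t)=\langle\ell\rangle_{p(\theta|t)},\qquad \mathcal L=\log p(x).$$

**H1.** For known numbers $1\le\kappa\le q$, there is a possibly unknown $\ell^*\in\mathbb R$ such that

$$\ell\le\ell^*,\qquad \ell^*-\mathcal L\le q,\qquad \ell^*-f(0)\le qe^{\kappa}.$$

Every model whose log-likelihood is bounded above and prior-integrable satisfies H1 for some $q$ and $\kappa$. Under H1, $Z$ is analytic for $\operatorname{Re}t>0$, with $|Z(t)|\le Z(\operatorname{Re}t)$. The function $f=Z'/Z$ is nondecreasing on $[0,1]$, and the path sampling identity [6] reads

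$$\mathcal L=\int_0^1f(t)\,dt.\tag{2}$$

### B. Stochastic thermodynamic integration

A *run* at temperature $t\in[0,1]$ returns an estimate $\hat f(t)$ of $f(t)$. In [1], it is the average of $L$ minibatch log-likelihood estimates along a PSGLD chain. We allow any sampler with the following property.

**H2.** Each run is independent of the past given its temperature. Its mean is $f(t)+\beta(t)$, where $|\beta(t)|\le b$, and its variance is at most $\sigma^2$.

For the trapezoidal rule, Theorem 1 of [1] states under regularity conditions that the bias is $\mathcal O(b_{\rm P}+T^{-2})$, where

$$b_{\rm P}=\frac1{L\epsilon}+\max_t\frac1L\sum_{l=1}^L\langle\|\Delta V^{(t,l)}\|\rangle+\epsilon+\frac{1-\alpha}{\alpha^{3/2}}.\tag{3}$$

Here $\epsilon$ is the step size, $\Delta V$ measures the gradient noise, and $\alpha$ is the memory of the preconditioner. The terms in (3) account for the bias of a single run.

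## III. THE PROPOSED ESTIMATOR

We spend a small fraction of the $T$ runs on an approximation $\tilde f$ of $f$, and use it as a control variate for random temperatures. Fix an integer $k\ge2$ and put

$$\mu=\min\Big\{\frac{T^2}{q\kappa},\ \frac T\kappa,\ \sqrt T\Big\},\qquad n=\max\{1,\lfloor c_0\mu\rfloor\},\qquad c_0=10^{-10}k^{-6}.\tag{4}$$

Let $B$ be the largest power of two with $500k^3Bn\le T$. A *pilot value* $\bar f(t)$ is the average of $k^2$ fresh runs at $t$. Whenever a choice below is not unique, we fix a measurable selection.

### A. Choosing the panels

Call a dyadic interval $\mathcal I=[a,a+h]$ *interior* if $a\ge2h$ and $a+2h\le1$. Its halves are then interior too.

Split $[0,1]$ into $B$ equal intervals, and keep bisecting the non-interior ones until their length is $2^{-B}$. There are three non-interior intervals at each level, so this gives at most $4B$ intervals. Assign to each interior interval the score

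$$\hat\Delta_{\mathcal I}=h\,[\bar f(a+2h)-\bar f(a-h)].$$

Next, repeat the following $B$ times: bisect the interior interval with the largest score, and score its halves. Among the $B+1$ partitions encountered, keep the one whose largest score is smallest. Denote it by $\mathcal P$ and call its elements *panels*. There are at most $5B$ panels, each of length at most $1/B$. Related scores are used in [4], [8].

### B. Fitting a panel

The function $f$ has poles at the complex zeros of $Z$, which can lie very near the real axis. We therefore fit a polynomial to the equation $Z'=fZ$.

On a panel $[a,a+h]$, obtain $p_i=h\bar f(a+hi/n)$ for $0\le i\le n$. Let $\bar g=p_i$ on the cell $[i/n,(i+1)/n)$, and set

$$w(u)=\exp\Big(-\int_0^u(\bar g-p_0)\Big),\qquad 0\le u\le1.$$

By Carathéodory's theorem, there are at most $80n+2$ nodes $u_j\in[0,1]$ and weights $\omega_j>0$ with sum one such that

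$$\sum_j\omega_j\,u_j^s\,w(u_j)^4=\int_0^1u^sw(u)^4\,du,\qquad s=0,\dots,80n.\tag{5}$$

This is Tchakaloff's construction [14]. Obtain $y_j=h\bar f(a+hu_j)-p_0$, and solve the convex problem

$$\min_{\deg P\le20n}\ \sum_j\omega_jw(u_j)^2\big(P'(u_j)-y_jP(u_j)\big)^2\quad\text{subject to}\quad e^{-4}\le Pw\le e^4\text{ on }[0,1].\tag{6}$$

If it is infeasible, take $P=1$. Weighting a linearized rational fit by a previous guess of the denominator is an idea from [15]. On the $i$th cell, define

$$\tilde g(u)=\operatorname{median}\{p_i,\ p_0+P'(u)/P(u),\ p_{i+1}\},\qquad \tilde f(a+hu)=\tilde g(u)/h.\tag{7}$$

### C. The final estimate

The two stages above use at most $12B+5B\cdot84n\le500Bn$ pilot values, hence at most $T/k$ runs. Define the probability density

$$\zeta(t)=1-\frac1k+\frac1{k\,|\mathcal P|\,|\mathcal I|},\qquad t\in\mathcal I\in\mathcal P.$$

Draw $T_1=\lceil(1-1/k)T\rceil$ independent temperatures $t_i$ from $\zeta$, make one run at each, and return

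$$\hat{\mathcal L}=\int_0^1\tilde f(t)\,dt+\frac1{T_1}\sum_{i=1}^{T_1}\frac{\hat f(t_i)-\tilde f(t_i)}{\zeta(t_i)}.\tag{8}$$

The procedure uses neither $b$ nor $\sigma$. It accesses the data only through runs, so the block-parallel sampler of [1] can be used unchanged.

## IV. ERROR ANALYSIS

**Theorem 1.** *For each $\gamma\in(0,1]$ there are $k$, $C$ and $c>0$, depending only on $\gamma$, with the following property. Under H1 and H2, for every $T\ge C\kappa$, the estimator (8) uses at most $T$ runs and satisfies*

$$\langle\hat{\mathcal L}\rangle-\mathcal L=\int_0^1\beta(t)\,dt,\tag{9}$$

$$\big\langle(\hat{\mathcal L}-\mathcal L)^2\big\rangle\le(1+\gamma)\Big(b^2+\frac{\sigma^2}T\Big)+C\,\frac{(q\kappa)^2}{T^3}\exp\Big(-c\min\Big\{\frac{T^2}{q\kappa},\frac T\kappa,\sqrt T\Big\}\Big).\tag{10}$$

The proofs are in the supplementary document that follows the references.

If PSGLD satisfies H2 with $b=\mathcal O(b_{\rm P})$, then (9) gives the bound of [1] with the term $T^{-2}$ deleted. Identity (9) is the usual benefit of random temperatures. The new statement is (10), which shows that this benefit costs almost no variance at any noise level.

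We do not re-derive (3). Rensmeyer and Niggemann [16] have shown that omitting the curvature correction in PSGLD can leave a substantial bias even for $\alpha$ near one. Theorem 1 holds with whatever bias the chosen sampler has.

For the lower bounds, a *$T$-run estimator* is any procedure that makes at most $T$ runs and sees only their outputs $\hat f(t)$. It may be adaptive and randomized, and it may know $q,\kappa,b,\sigma$. Its *risk* is the supremum of its MSE over all models and samplers satisfying H1 and H2.

**Theorem 2.** *(i) Every $T$-run estimator has risk at least $b^2+\sigma^2/T$.*

*(ii) For each $A\ge1$ there are $c,\eta_0>0$ such that the following holds. Let $0<\eta\le\eta_0$ and $\rho=\log(q/\eta)$, and suppose that*

$$e^\kappa\le(q/\eta)^A,\qquad \sigma\ge(\eta/q)^A.\tag{11}$$

*Then every $T$-run estimator with risk at most $\eta^2$ has $T\ge c(\sqrt{q\kappa\rho}+\rho^2)$, even when $b=0$.*

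Part (i) shows that the factor $1+\gamma$ in (10) cannot be lowered below one. Part (ii) shows that a remainder is necessary, and leads to the exact order of the number of runs.

**Corollary 1.** *Under the hypotheses of Theorem 2(ii), and with $b\le\eta/2$, the least number of runs that achieves risk $\eta^2$ is*

$$\Theta\Big(\frac{\sigma^2}{\eta^2}+\sqrt{q\kappa\log(q/\eta)}+\log^2(q/\eta)\Big),$$

*with constants depending only on $A$. The estimator (8) attains this order.*

*Proof.* The lower bound is Theorem 2. For the upper bound take $\gamma=1$. The remainder in (10) is at most $Cq^2e^{-c\mu}$. It therefore suffices that $T\ge8\sigma^2/\eta^2$ and that $\mu$ exceeds a large multiple of $\rho$. The latter holds when $T$ exceeds a large multiple of $\sqrt{q\kappa\rho}+\kappa\rho+\rho^2$, and $\kappa\le A\rho$ by (11). ∎

## V. APPLICATION TO NON-NEGATIVE PARAFAC

Consider the model used in the experiments of [1]. The factor entries are independent exponentials with rates $\lambda_a,\lambda_b,\lambda_c$, and $x_{ijk}$ is Poisson with mean $\hat x_{ijk}$. Put

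$$\lambda=(\lambda_a\lambda_b\lambda_c)^{1/3},\qquad N=IJK,\qquad d=(I+J+K)R,\qquad S=\sum_{i,j,k}x_{ijk}.$$

**Proposition 1.** *For every count tensor with $S\ge1$, and with $\ell^*=\sup\ell$,*

$$\ell^*-\mathcal L\le2+d\log\big(7dS(1+1/\lambda)\big)+\lambda d\,(S/N)^{1/3},$$

$$c_RS\le\ell^*-f(0)\le S\log(eS\lambda^3)+NR/\lambda^3,$$

*where $c_R>0$ depends only on $R$.*

Neither identifiability nor correctness of the rank is assumed. This matters in rank selection, where most candidate ranks are wrong.

**Corollary 2.** *Fix $\lambda,\bar x,A>0$ and $\gamma\in(0,1]$. There is a constant $C$ such that, for every rank, every count tensor with $1\le S\le\bar xN$, every sampler satisfying H2 and every $T\ge C\sqrt d\log^{3/2}d$,*

$$|\langle\hat{\mathcal L}\rangle-\mathcal L|\le b,\qquad \big\langle(\hat{\mathcal L}-\mathcal L)^2\big\rangle\le(1+\gamma)\Big(b^2+\frac{\sigma^2}T\Big)+d^{-A}.$$

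*Proof.* Since $N\le d^3$, Proposition 1 gives H1 with $q=C_1d\log d$ and $\kappa=C_1\log d$, where $C_1$ depends on $\lambda$ and $\bar x$. For $C$ large, $\mu$ exceeds any prescribed multiple of $\log d$. Apply Theorem 1. ∎

For comparison, the trapezoidal rule on $T$ equal intervals, given exact values of $f$, returns at most $\ell^*-(\ell^*-f(0))/(2T)$. Its error is thus at least $c_RS/(2T)-q$. For an $I\times I\times I$ tensor with fixed $R$ and $S\asymp I^3$, it needs $\Omega(I^2/\log I)$ runs to reach an error of one nat. Corollary 2 makes the remainder polynomially small with $\mathcal O(\sqrt I\log^{3/2}I)$ runs.

## VI. CONCLUSION

Under H1 and H2, the discretization bias of STI can be removed while the risk stays within a factor $1+\gamma$ of its minimax value, up to a superpolynomially small remainder. The results concern how runs are placed and combined. They do not bound the mixing time of a sampler, and the lower bounds are worst-case statements about methods that see only run averages. We measured cost in runs, did not optimize the numerical constants, and have not tested the method experimentally.

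---

# SUPPLEMENTARY DOCUMENT

Below, $C$ denotes an absolute constant and $C_k$ a constant depending only on $k$. Both may change from line to line.

## S-I. PROOF OF THEOREM 1

A pilot value has bias at most $b$, variance at most $\sigma_0^2=\sigma^2/k^2$, and MSE at most $\delta^2=b^2+\sigma_0^2$. The parameters satisfy

$$B\ge\frac{T}{1000k^3n},\qquad B\ge4(\kappa+n),\qquad \frac{c_0\mu}2\le n\le\sqrt T.\tag{12}$$

If $c_0\mu<1$, the second inequality follows from $n=1$ and $T\ge C_k\kappa$. Otherwise it follows from $n\kappa\le c_0T$ and $n^2\le c_0T$.

For an interior interval put $\Delta_{\mathcal I}=h[f(a+2h)-f(a-h)]$. For the three non-interior panels put $\Delta_{\mathcal I}=h[f(a+h)-f(a)]$, which is at most $2^{-B}qe^\kappa$.

**Lemma 1.** *Let $\vartheta=10^4q\kappa/B^2$. Then*

$$\Big\langle\sum_{\mathcal I\in\mathcal P\text{ interior}}(\Delta_{\mathcal I}-\vartheta)_+^2\Big\rangle\le\frac{C\delta^2}B.$$

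*Proof.* We first show that at most $B/2$ interior dyadic intervals have $\Delta_{\mathcal I}>\vartheta$. This is a version of the schedule-length argument of [9].

Let $U=\ell^*-f$, which is nonnegative and nonincreasing. Each interior interval lies in a shell $[s,2s]$ with $s\in\{\frac12,\frac14,\dots\}$, and has length $h\le s/2$. For fixed $s$ and $h$, the enlarged intervals $[a-h,a+2h]$ lie in $[s/2,1]$ and cover almost every point at most three times. The corresponding $\Delta_{\mathcal I}$ therefore sum to at most $3hU(s/2)$. The number that exceed $\vartheta$ is at most

$$\min\{s/h,\ 3hU(s/2)/\vartheta\}.$$

Summing over dyadic $h$ gives at most $4\sqrt{3sU(s/2)/\vartheta}$.

Since $sU(s/2)\le4\int_{s/4}^{s/2}U$, we have $\sum_ssU(s/2)\le4q$. Apply Cauchy–Schwarz to the at most $2\kappa$ shells with $s>e^{-\kappa}$, and use $U\le qe^\kappa$ on the others. This gives

$$\sum_s\sqrt{sU(s/2)}\le\sqrt{8q\kappa}+4\sqrt q\le7\sqrt{q\kappa}.$$

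The total count is thus at most $50\sqrt{q\kappa/\vartheta}=B/2$.

We now account for the noise. We may regard the scores of all interior dyadic intervals of length at most $1/B$ as drawn in advance. Let $V=\sum(\hat\Delta_{\mathcal I}-\Delta_{\mathcal I})^2$, summed over all these intervals. There are at most $1/h$ intervals of length $h$, so

$$\langle V\rangle\le\sum_{h\le1/B}h^{-1}\cdot4h^2\delta^2=8\delta^2/B.$$

At most $B/2$ intervals have $|\hat\Delta_{\mathcal I}-\Delta_{\mathcal I}|>\sqrt{2V/B}$.

The top-scoring intervals of the $B+1$ partitions are distinct, so one of them has score at most $\vartheta+\sqrt{2V/B}$. By the choice of $\mathcal P$, every interior panel satisfies

$$(\Delta_{\mathcal I}-\vartheta)_+\le\sqrt{2V/B}+|\hat\Delta_{\mathcal I}-\Delta_{\mathcal I}|.$$

Squaring and summing over at most $5B$ panels gives at most $22V$. ∎

**Lemma 2.** *Condition on $\mathcal P$ and fix a panel $\mathcal I=[a,a+h]$. Let $g(u)=hf(a+hu)$ and $\Delta=\Delta_{\mathcal I}$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$.*

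*(a) In all cases, $\langle\|\tilde g-g\|^2\rangle\le2\Delta^2+Ch^2\delta^2$.*

*(b) If $\mathcal I$ is interior and $\Delta\le2n$, then $\langle\|\tilde g-g\|^2\rangle\le Ce^{-2n}+Ch^2(nb^2+\sigma_0^2)$.*

*Proof.* Let $e_i=p_i-g(i/n)$ and $E^2=n^{-1}\sum_{i=0}^ne_i^2$, so that $\langle E^2\rangle\le2h^2\delta^2$. On the $i$th cell, $\tilde g$ lies between $p_i$ and $p_{i+1}$, while $g$ lies between $g(i/n)$ and $g((i+1)/n)$. The increments of $g$ over the cells sum to at most $\Delta$. Hence

$$\|\tilde g-g\|\le\Delta/\sqrt n+2E,\tag{13}$$

which proves (a). The median is 1-Lipschitz in the maximum norm, so we also have

$$\|\tilde g-g\|\le\|p_0+P'/P-g\|+2E.\tag{14}$$

We prove (b) in three steps.

*Step 1: the weight is usually accurate.* Let $H=\max_{j\le n}|n^{-1}\sum_{i<j}e_i|$. By independence and Doob's inequality,

$$\Pr(H>1)\le\langle H^2\rangle\le2h^2b^2+8h^2\sigma_0^2/n.$$

By (13), the squared error is always at most $8n+8E^2$. The event $H>1$ therefore contributes at most $Ch^2(nb^2+\sigma_0^2)$ to its mean. Assume from now on that $H\le1$.

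*Step 2: a feasible polynomial.* Put $Y(u)=e^{-p_0u}Z(a+hu)/Z(a)$, so that $Y'/Y=g-p_0$. On $[0,1]$,

$$|\log(Yw)(u)|=\Big|\int_0^u(g-\bar g)\Big|\le\Delta/n+H\le3.$$

Since $|e_0|\le n$, we have $|g-p_0|\le3n$ on $[-1,2]$. In particular $Y\ge e^{-3n}$ on $[0,1]$. As the panel is interior, $Y$ is analytic on the disc $|z-\frac12|\le\frac32$, where $|Y(z)|\le Y(\operatorname{Re}z)\le e^{6n}$.

Let $Q$ be the Taylor polynomial of $Y$ at $\frac12$ of degree $20n$. Cauchy's estimates give, on $[0,1]$,

$$|Y-Q|+|Y'-Q'|\le e^{6n}\sum_{j>20n}(1+2j)3^{-j}\le e^{-7n}.$$

Thus $|Q/Y-1|\le e^{-4n}$, so $Q$ is feasible in (6). Moreover,

$$|Q'/Q-Y'/Y|\le6ne^{-4n}\le e^{-n}\quad\text{on }[0,1].\tag{15}$$

*Step 3: stability.* Write $\|v\|_*^2=\sum_j\omega_jv(u_j)^2$. The Wronskian $W=P'Q-PQ'$ is a polynomial of degree below $40n$, so (5) gives $\|Ww^2\|=\|Ww^2\|_*$. Also,

$$\frac{P'}P-\frac{Q'}Q=\frac{Ww^2}{(Pw)(Qw)},$$

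and the denominator lies in $[e^{-8},e^8]$. Consequently,

$$\|P'/P-Q'/Q\|\le e^{16}\,\|P'/P-Q'/Q\|_*.$$

The optimality of $P$ and the feasibility of $Q$ give

$$\|P'/P-y\|_*\le e^4\|(P'-yP)w\|_*\le e^4\|(Q'-yQ)w\|_*\le e^8\|Q'/Q-y\|_*.$$

Combining these bounds with (15),

$$\|P'/P-Y'/Y\|\le C\big(e^{-n}+\|y-Y'/Y\|_*\big).$$

Given the $p_i$, the $y_j$ come from fresh runs and the $\omega_j$ sum to one. The conditional mean of $\|y-Y'/Y\|_*^2$ is therefore at most $h^2\delta^2$. Inequality (14) completes the proof. ∎

*Proof of Theorem 1.* Define

$$\mathcal D=|\mathcal P|\sum_{\mathcal I\in\mathcal P}|\mathcal I|\int_{\mathcal I}(\tilde f-f)^2=|\mathcal P|\sum_{\mathcal I\in\mathcal P}\|\tilde g-g\|^2.$$

We claim that

$$\langle\mathcal D\rangle\le C(nb^2+\sigma_0^2)+C_k(q\kappa/T)^2e^{-n}.\tag{16}$$

Since $|\mathcal P|\sum h^2\le5$, the noise terms of Lemma 2 contribute at most $C(nb^2+\sigma_0^2)$. By (12), the terms $\Delta^2$ of the three non-interior panels contribute at most

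$$CB4^{-B}q^2e^{2\kappa}\le Cq^2B^{-2}e^{-2n}\le C_k(q/T)^2e^{-n}.$$

For the interior panels there are two cases.

If $c_0\mu<1$, then $n=1$. Lemmas 1 and 2(a) bound the remaining contribution by $CB^2\vartheta^2+C\delta^2\le C_k(q\kappa/T)^2+C\delta^2$, as required.

If $c_0\mu\ge1$, then (4) and (12) give $\vartheta\le10^{10}k^6n^2q\kappa/T^2\le n$. A panel with $\Delta>2n$ then has $\Delta\le2(\Delta-\vartheta)_+$, so by Lemmas 1 and 2(a) such panels contribute at most $C\delta^2$. By Lemma 2(b), the other panels contribute at most

$$CB^2e^{-2n}\le C\Big(\frac{q\kappa}T\Big)^2\Big(\frac{T^2}{q\kappa}\Big)^2e^{-2n}.$$

Whichever term attains the minimum in (4), the inequalities $\mu\ge1$ and $q\ge\kappa\ge1$ imply $T^2/(q\kappa)\le\mu^4\le C_kn^4$. This proves (16).

Conditionally on all pilot values, the mean of (8) is $\int_0^1(f+\beta)$. This proves (9). Because this conditional mean is constant, the variance of $\hat{\mathcal L}$ is the mean of its conditional variance. Using $\zeta\ge1-1/k$ and $\zeta\ge1/(k|\mathcal P||\mathcal I|)$, we obtain

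$$\operatorname{Var}\hat{\mathcal L}\le\frac1{T_1}\Big\langle\int_0^1\frac{\sigma^2+2b^2+2(f-\tilde f)^2}{\zeta}\Big\rangle\le\frac1{T_1}\Big(\frac{\sigma^2+2b^2}{1-1/k}+2k\langle\mathcal D\rangle\Big).$$

Insert (16), $\sigma_0^2=\sigma^2/k^2$ and (12), and add the squared bias. The MSE is at most

$$\Big(1+\frac{C_k}{\sqrt T}\Big)b^2+\Big(1+\frac Ck\Big)\frac{\sigma^2}T+C_k\frac{(q\kappa)^2}{T^3}e^{-c_0\mu/2}.$$

Choose $k\ge C/\gamma$, and then enlarge the threshold on $T$ so that $C_k/\sqrt T\le\gamma$. ∎

## S-II. PROOF OF THEOREM 2

We may assume that the estimator makes exactly $T$ runs, and we may increase $T$ by adding runs that it ignores.

### A. Part (i)

Draw $z\sim\mathcal N(0,v)$ and an independent uniform sign $s$. Take the model with constant log-likelihood $z-sb$, and let every run have law $\mathcal N(z,\sigma^2)$. Then H1 and H2 hold. The runs carry no information on $s$, so the posterior variance of $\mathcal L=z-sb$ is $b^2+v\sigma^2/(\sigma^2+Tv)$. This bounds the risk from below. Let $v\to\infty$. ∎

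### B. Part (ii)

We perturb the integrand by a Gaussian trigonometric polynomial whose integral cannot be found from $T$ values. This step follows the average-case method of [17]. We then show that the perturbed integrand is close to that of an admissible model. Throughout, $\eta_0$ is small, so $\rho\ge\log(1/\eta_0)$ is large.

*Step 1: a hard random integrand.* Let $m=4T+1$. Let $\mathcal H$ be the space of real trigonometric polynomials of degree at most $m$ with only odd frequencies, with the normalized $L^2[0,2\pi]$ norm. Let $\Xi$ be a standard Gaussian element of $\mathcal H$, and put

$$X(\varphi)=100\,\eta\int_0^\varphi\Xi.$$

We use the Salem–Zygmund bound [18, Ch. 6]: a centered Gaussian trigonometric polynomial of degree at most $m$ and pointwise variance at most $s^2$ has expected maximum modulus at most $Cs\sqrt{\log2m}$. Apply it to $\Xi$, and to the dyadic frequency blocks of its primitive, the $l$th of which has variance $\mathcal O(2^{-l})$. By Markov's inequality, with probability at least $0.9$,

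$$\|X\|_\infty\le C\eta,\qquad\|X'\|_\infty\le C\eta\sqrt{m\log2m}.\tag{17}$$

For $D>0$ let $\tau=1/(e^D-1)$ and $\varphi(t)=(\pi/D)\log(1+t/\tau)$. This function maps $[0,1]$ onto $[0,\pi]$. Given a base model with integrand $f_0$ and log-marginal likelihood $\mathcal L_0$, define

$$f_X(t)=f_0(t)+\frac d{dt}X(\varphi(t)),\qquad\mathcal L_X=\mathcal L_0+X(\pi).$$

We claim that an estimator which receives the exact values $f_X(t_i)$ satisfies

$$\Pr\big(|\hat{\mathcal L}-\mathcal L_X|\le4\eta\big)<0.07.\tag{18}$$

Condition on its internal randomness and on its observations. Then $\Xi$ is Gaussian, and its covariance is the projection onto the elements of $\mathcal H$ that vanish at all $\varphi(t_i)$.

In the span of $e^{2\mathrm ij\varphi}$, $0\le j\le2T$, the functions vanishing at these points form a subspace of dimension at least $T+1$. For an orthonormal basis $(F_l)$ of this subspace, set $F=\sum_l|F_l|^2/(2T+1)$. Then $0\le F\le1$, and $F$ has period $\pi$ and mean at least $1/2$.

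The function $F(\varphi)\sin\varphi$ belongs to $\mathcal H$, has norm at most one and vanishes at the observed points. Furthermore,

$$\int_0^\pi F\sin\ \ge\ 2\int_0^{\pi/4}\sin\ >\ \tfrac12.$$

The conditional standard deviation of $X(\pi)$ is therefore at least $50\eta$. This gives (18).

*Step 2: reduction to an approximation problem.* Suppose that for each $X$ satisfying (17) there is a model obeying H1 with

$$|\mathcal L-\mathcal L_X|\le\eta,\qquad\sup_t|f(t)-f_X(t)|\le\sigma/\sqrt{10T}.\tag{19}$$

Let a run return $f_X(t)$ with probability $1-1/(10T)$, and otherwise the value that makes its mean equal to $f(t)$. This sampler is unbiased and has variance at most $\sigma^2$.

If the risk is at most $\eta^2$, then $|\hat{\mathcal L}-\mathcal L|\le3\eta$ with probability at least $8/9$. All $T$ runs return $f_X$ with probability at least $0.9$. The probability in (18) is then at least $0.9\,(8/9-0.1)$, a contradiction. It remains to establish (19) when $T$ is too small.

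*Step 3: deconvolution.* We use models with $\theta>0$, $\ell(\theta)=-\theta$ and $\ell^*=0$. These correspond to observing a zero Poisson count. Let $\Gamma_\nu$ be a gamma variable with shape $\nu\ge1$ and rate one, and define

$$\Phi(\theta)=-\frac\pi D\big(\log(\tau\theta)-\langle\log\Gamma_\nu\rangle\big).$$

If $\theta=\Gamma_\nu/(\tau+t)$, then $\Phi(\theta)=\varphi(t)+\chi$, where $\chi=-(\pi/D)(\log\Gamma_\nu-\langle\log\Gamma_\nu\rangle)$. By the product formula for the gamma function, $1/\langle e^{z\chi}\rangle$ extends to the entire function

$$\Psi(z)=\prod_{j\ge0}\Big(1-\frac{\pi z}{D(\nu+j)}\Big)\exp\Big(\frac{\pi z}{D(\nu+j)}\Big).$$

Since $|(1-u)e^u|\le e^{|u|^2/2}$ and $\sum_j(\nu+j)^{-2}\le2/\nu$,

$$|\Psi(z)|\le\exp\big(\pi^2|z|^2/(\nu D^2)\big).\tag{20}$$

For $\nu=1$ and real $j$, the product formula for $\sinh$ also gives $|\Psi(\mathrm ij)|\le e^{\pi^2|j|/(2D)}$.

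For a real trigonometric polynomial $G=\sum G_je^{\mathrm ij\varphi}$, put $G^\sharp=\sum\Psi(\mathrm ij)G_je^{\mathrm ij\varphi}$. This function is real, and

$$\big\langle G^\sharp\big(\Phi(\Gamma_\nu/(\tau+t))\big)\big\rangle=G(\varphi(t)).\tag{21}$$

If $\Psi_l$ are the Taylor coefficients of $\Psi$, then $G^\sharp=G+\sum_{l\ge1}\Psi_lG^{(l)}$. For $\deg G\le M$, Bernstein's inequality gives $\|G^{(l)}\|_\infty\le M^{l-1}\|G'\|_\infty$. Cauchy's estimates on $|z|=2M$, together with (20), then yield

$$\|G^\sharp-G\|_\infty\le\exp\Big(\frac{4\pi^2M^2}{\nu D^2}\Big)\frac{\|G'\|_\infty}M.\tag{22}$$

*Step 4: $T=\lfloor\rho^2/200\rfloor$ runs do not suffice.* Take $\nu=1$, $D=\rho/2$ and $\xi=qe^{-\rho/2}/\rho$. Let $G=\pi X'/(\xi D)$. For large $\rho$ we have $m\le\rho^2/40$. Bounding the Fourier coefficients one at a time with (17),

$$\|G^\sharp\|_\infty\le Cm^2e^{\pi^2m/\rho-\rho/2}\le1.$$

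Take as prior the infinitely divisible law on $(0,\infty)$ with no drift and Lévy density

$$\xi\,\big(1-G^\sharp(\Phi(\theta))\big)\,e^{-\tau\theta}/\theta.$$

By the Lévy–Khintchine formula and (21),

$$f(t)=-\frac{\xi}{\tau+t}\big(1-G(\varphi(t))\big).$$

This is exactly $f_X$ for the base model $f_0(t)=-\xi/(\tau+t)$. Moreover, $-\mathcal L\le2\xi D\le q$ and $-f(0)\le2\xi e^D\le q$. Thus H1 and (19) hold.

*Step 5: $T=\lfloor c\sqrt{q\kappa\rho}\rfloor$ runs do not suffice.* If $q<4\kappa$, then $\sqrt{q\kappa\rho}\le2A\rho^{3/2}$ and Step 4 applies. Assume therefore that $q\ge4\kappa$. Take $D=\kappa$ and $\nu=q/(4\kappa)$, and let the base prior be gamma with shape $\nu$ and rate $\tau$. Then $-\mathcal L_0=q/4$ and $-f_0(0)\le qe^\kappa/4$.

Put $r=\lceil16(2A+9)\rceil$. Choose $c$ with $400\pi^2r^2c^2\le1/16$, and then choose $\eta_0$ small. In particular,

$$\sqrt q\le m\le5c\sqrt{q\kappa\rho}\le e^{2\rho}.$$

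By (17), $\|X'\|_\infty/m\le C\eta q^{-1/8}\le Ce^{-\rho/8}$. Taylor expansion and Bernstein's inequality then give $|X(z)|\le C$ for $|\operatorname{Im}z|\le\rho/(8m)$. Hence the $j$th Fourier coefficient of $e^X$ has modulus at most $Ce^{-|j|\rho/(8m)}$.

Let $G$ be the Fourier partial sum of $e^X$ of degree $rm$. Summing the tail gives $\|G-e^X\|_{C^1}\le Cm^2e^{-r\rho/16}$. Therefore $G>0$, and

$$\|\log G-X\|_{C^1}\le Cm^3e^{-r\rho/16}\le e^{-(2A+2)\rho}.\tag{23}$$

We also have $\|G-1\|_\infty\le C\eta$ and $\|G'\|_\infty/m\le Ce^{-\rho/8}$. By (22),

$$\|G^\sharp-G\|_\infty\le Ce^{400\pi^2r^2c^2\rho-\rho/8}\le Ce^{-\rho/16}.$$

It follows that $\frac12\le G^\sharp\le\frac32$.

Multiply the base prior by $G^\sharp(\Phi(\theta))$ and normalize. The density changes by a factor in $[\frac13,3]$. Thus $-\mathcal L\le q/4+\log3\le q$ and $-f(0)\le qe^\kappa$, so H1 holds. By (21),

$$\log Z(t)=\log Z_0(t)+\log G(\varphi(t))-\log G(0).$$

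Finally, (11) gives $\varphi'\le\pi e^{A\rho}$ and $\sigma/\sqrt{10T}\ge e^{-(A+1)\rho}/2$. Hence (23) implies (19).

Steps 4 and 5, combined with Step 2, prove part (ii). ∎

## S-III. PROOF OF PROPOSITION 1

Rescaling the three factor matrices makes all rates equal to $\lambda$ and leaves $\hat x$ unchanged. We have

$$\ell(\theta)=\sum_{i,j,k}\big(x_{ijk}\log\hat x_{ijk}-\hat x_{ijk}-\log x_{ijk}!\big).$$

For the first bound we use a standard prior-mass argument. Take any $\theta$ with $\ell(\theta)>-\infty$. Scaling $\hat x$ so that its entries sum to $S$ does not decrease $\ell$. Let $s_r$ then be the total mass of component $r$. Rescale its three columns to have $\ell_1$ norm $s_r^{1/3}$ each, setting them to zero if $s_r=0$. The resulting point $\theta'$ satisfies $\ell(\theta')\ge\ell(\theta)$ and

$$\|\theta'\|_1=3\sum_rs_r^{1/3}\le3R^{2/3}S^{1/3}\le d\,(S/N)^{1/3}.$$

Let $\varepsilon=1/(7dS(1+\lambda))$, and consider the box $\theta'+[0,\varepsilon]^d$. Within it no $\hat x_{ijk}$ decreases, and each column norm grows by at most $u=\varepsilon d/R\le1$. Since $(s_r^{1/3}+u)^3\le s_r+7uS$, the total mass grows by at most one. Hence $\ell\ge\ell(\theta)-1$ on the box.

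The prior probability of the box is at least $(\lambda\varepsilon)^d\exp(-\lambda\|\theta'\|_1-1)$. Restricting the marginal likelihood integral to the box and taking the supremum over $\theta$ proves the first bound.

Under the prior, $\langle\hat x_{ijk}\rangle=R/\lambda^3$. Keeping only one component gives $\langle\log\hat x_{ijk}\rangle\ge-3\gamma_{\rm E}-3\log\lambda$, where $\gamma_{\rm E}<2/3$ is Euler's constant. Bounding $\ell^*$ by the value at $\hat x=x$, we obtain

$$\ell^*-f(0)\le S\log S-S+3S(\gamma_{\rm E}+\log\lambda)+NR/\lambda^3,$$

which implies the stated upper bound.

For the lower bound, evaluate $\ell$ at the point where every factor entry equals $1/\lambda$. This gives

$$\ell^*-f(0)\ge S\big(\log\langle\hat x_{111}\rangle-\langle\log\hat x_{111}\rangle\big)=c_RS.$$

The constant $c_R$ does not depend on $\lambda$, and it is positive by the strict form of Jensen's inequality. ∎
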